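# The Exact Screening Boundary of Kernel Correlation for Responses of High Effective Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the kernel correlation screening procedure KC-SIS of Shi et al. (2026) when the effective dimension $r$ of the response may diverge. Their guarantee needs squared kernel correlations of order $n^{-\tau}$ with $\tau<1/2$, whereas these quantities are at most of order $r^{-1/2}$. We assume bounded predictor kernels with nondegenerate kernel variances, and a standardized response kernel with a bounded moment of some order above two. We first prove a uniform deviation inequality that improves with $r$. Next, suppose that $L$ of the $p$ predictors are retained, that at most $L/2$ predictors depend on the response, and let $\ell=\log(p/L)$. Under explicit sparsity and growth conditions, KC-SIS has the sure screening property at signals of order $\sqrt\ell/n+\ell/(n\sqrt r)$. If $r\gg\ell$, the signal $(2+\delta)\sqrt\ell/n$ suffices. Under an additional trace condition, no procedure succeeds at $(2-\delta)\sqrt\ell/n$. The constant 2 is the same for all kernels and marginal distributions that satisfy these conditions. We also extend the deviation inequality to the partial procedure PKC-SIS.

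*Key words and phrases:* Effective dimension, feature screening, high-dimensional response, kernel correlation, minimax boundary.

## 1. Introduction

Many genetic studies relate a very large number of markers to hundreds or thousands of traits. The markers are usually screened first, and it is natural to ask how weak an association can be and still survive this step.

Marginal screening was introduced by Fan and Lv (2008), and Li, Zhong and Zhu (2012) gave a model-free version based on distance correlation. Shi et al. (2026) proposed KC-SIS, which ranks the predictors by their squared kernel correlations $R_j$ with a high-dimensional response, and PKC-SIS, which adjusts for confounders. Their main theorem handles signals of order $n^{-\tau}$ when
$$\tau<1/2,\qquad \log p=o\{n^{(1-2\tau)\varpi/(\varpi+2)}\},\tag{1.1}$$
where $\varpi$ is an exponential tail index of the kernels. Recent guarantees for other screening utilities also require signals above $n^{-1/2}$ (Cheng, Li and Ke, 2026; Xu et al., 2026).

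Sharper results are known for a single statistic. Blanchard and Fermanian (2021) give signal-dependent bounds for U-statistic estimators of a squared norm. With a union bound, inequalities of that form lead to signals of order $(\log p)/n$, and we do not claim that order as new. The inequality of Giné, Latała and Zinn (2000) has a Gaussian term of order $\sqrt{\log p}/n$, but its other terms dominate once $\log p\gg\sqrt n$, and its constant is not sharp. Drton, Han and Shi (2020) prove moderate deviations for degenerate U-statistics with a fixed kernel. Gao et al. (2021) and Han and Shen (2021) prove normal limits for one high-dimensional distance or kernel covariance.

Selection thresholds for multivariate effects are known in Gaussian means and white noise models (Kolar, Lafferty and Wasserman, 2011; Butucea and Stepanova, 2017; Butucea et al., 2023; see also Moryoussef and Kipnis, 2026). They are the closest analogues of our boundary, and they rely on exact chi-square calculations. We are not aware of a model-free counterpart for a response of growing dimension.

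We provide one, for bounded and nondegenerate predictor kernels and under a moment condition on the response kernel. Theorem 1 is a nonasymptotic bound on the error of every sample kernel correlation, expressed through the effective dimension $r$ of the response. Theorem 2 shows, under sparsity and growth conditions, that KC-SIS succeeds above
$$\frac{2\sqrt{\log(p/L)}}{n}$$
when $r\gg\log(p/L)$. For light-tailed responses, $\log(p/L)$ may be almost as large as $n$. Theorem 3 shows, under a trace condition, that every procedure fails below this level, even if the marginal distributions are known. Theorem 4 improves the guarantee for PKC-SIS when the confounder kernel is also bounded and nondegenerate.

Section 2 introduces the coefficients and the effective dimension. Section 3 states the results and verifies their conditions for specific kernels. Section 4 concludes. All proofs are in the Supplementary Material that follows it.

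## 2. Kernel-based Coefficients and Effective Dimension

For an operator, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Hilbert–Schmidt norm. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm, and a prime denotes an independent copy. The letters $C,c$ denote positive absolute constants. Kernels are nonrandom and positive semidefinite, with separable reproducing kernel Hilbert spaces and integrable diagonals. Kernels and distributions may change with $n$.

### 2.1 Kernel covariance and kernel correlation

Let $X=(X_1,\dots,X_p)$ be the predictors and $Y$ the response, with kernels $k_\phi$ and $k_\psi$. The squared kernel covariance $\mathcal A^2(X_j,Y)$ is the squared Hilbert–Schmidt norm of the cross-covariance of $k_\phi(X_j,\cdot)$ and $k_\psi(Y,\cdot)$. The kernel variances $\mathcal A^2(X_j)=\mathcal A^2(X_j,X_j)$ and $\mathcal A^2(Y)$ are assumed positive. The screening utility is
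$$R_j=\mathcal A^2(X_j,Y)\big/\{\mathcal A^2(X_j)\mathcal A^2(Y)\}^{1/2}.$$

Take $n\ge8$ independent observations $(x_{i1},\dots,x_{ip},y_i)$ of $(X,Y)$. For a kernel matrix $(g_{il})$ with its diagonal set to zero, the U-centered matrix of Székely and Rizzo (2014) has $\tilde g_{ii}=0$ and
$$\tilde g_{il}=g_{il}-\frac{\sum_a g_{ia}+\sum_a g_{al}}{n-2}+\frac{\sum_{a,b}g_{ab}}{(n-1)(n-2)},\qquad i\ne l.$$
If $(\tilde g_{il})$ and $\tilde S=(\tilde s_{il})$ are these matrices for $X_j$ and $Y$, then
$$\widehat{\mathcal A}^2(X_j,Y)=\frac1{n(n-3)}\sum_{i\ne l}\tilde g_{il}\tilde s_{il}.$$
The estimator $\widehat R_j$ is the corresponding ratio, set to zero if its denominator vanishes. We also put
$$\theta_j=\{\widehat{\mathcal A}^2(X_j)/\mathcal A^2(X_j)\}^{1/2},\qquad \theta=\{\widehat{\mathcal A}^2(Y)/\mathcal A^2(Y)\}^{1/2}.$$

Define the standardized features
$$\phi_j=\frac{k_\phi(X_j,\cdot)-Ek_\phi(X_j,\cdot)}{\{\mathcal A^2(X_j)\}^{1/4}},\qquad \psi=\frac{k_\psi(Y,\cdot)-Ek_\psi(Y,\cdot)}{\{\mathcal A^2(Y)\}^{1/4}}.$$
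Their covariance operators $\Sigma_j$ and $\Sigma$ satisfy $\|\Sigma_j\|_F=\|\Sigma\|_F=1$. With $\Gamma_j=E(\phi_j\otimes\psi)$, we have $R_j=\|\Gamma_j\|_F^2$. The *effective dimension* of the response is the stable rank
$$r=\|\Sigma\|_F^2/\|\Sigma\|^2=\|\Sigma\|^{-2},$$
which also appears in Blanchard and Fermanian (2021). We measure the tails of the response by
$$K_q=\|\langle\psi,\psi'\rangle\|_q,\qquad H_{n,q}=K_q\,n^{1/q}\sqrt{q+\log n},\qquad H_n=\inf_{q\ge2}H_{n,q}.$$
Note that $K_2=1$.

**Proposition 1.** *We have $\Gamma_j=B_j\Sigma^{1/2}$ for an operator $B_j$ with $\|B_j\|_F^2\le E\|\phi_j\|^2$. Hence $R_j\le E\|\phi_j\|^2/\sqrt r$.*

### 2.2 Partial kernel correlation

Let $Z$ be a confounder with kernel $k_\eta$. Write $R_{jZ}$ and $R_{ZY}$ for the squared kernel correlations of $(X_j,Z)$ and $(Z,Y)$. The squared partial kernel correlation of Shi et al. (2026) is
$$Q_j=\frac{(R_j-R_{jZ}R_{ZY})^2}{(1-R_{jZ}^2)(1-R_{ZY}^2)},$$
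with the value zero if the denominator vanishes. Its plug-in estimator is $\widehat Q_j$.

## 3. Sure Independence Screening Properties

### 3.1 Screening based on kernel correlation

Let $\mathcal G$ be the set of indices $j$ such that the conditional distribution of $Y$ given $X$ depends on $X_j$. Let $\bar{\mathcal G}$ be its complement and $R_{\min}=\min_{j\in\mathcal G}R_j$. For $2\le L<p$, KC-SIS returns the set $\widehat{\mathcal G}_L$ of the $L$ indices with the largest $\widehat R_j$. Put $\ell=\log(p/L)$, and let $s\ge1$ be an upper bound for $|\mathcal G|$. We use three assumptions.

**Assumption 1.** For all $j$, $\|\phi_j\|^2\le\kappa$ almost surely.

**Assumption 2.** The number $\kappa$ does not depend on $n$, and $\sup_nK_{q_0}<\infty$ for some $q_0>2$.

**Assumption 3.** As $n\to\infty$, we have $\ell\to\infty$, $H_n^2\ell=o(n)$ and $\min\{s,H_n^2\log(2s)\}=o(\ell)$.

**Remark 1.** Assumption 1 holds for Gaussian and Laplacian kernels if the $\mathcal A^2(X_j)$ are bounded away from zero. It forces $\kappa\ge1$. Some nondegeneracy is needed for any uniform result: if $X_1=Y$ is Bernoulli with mean $n^{-2}$, then $R_1=1$ while $P(\widehat R_1=0)\to1$. We impose no lower bound on $\mathcal A^2(Y)$, which can tend to zero as the dimension grows.

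Under Assumption 2, the growth condition in Assumption 3 allows $\ell=o(n^{1-2/q_0}/\log n)$. By Proposition 1, the signal assumption of Shi et al. (2026) forces $r=O(n^{2\tau})=o(n)$, and their assumption of a fixed gap between active and inactive utilities forces $r=O(1)$.

The first theorem is nonasymptotic and allows arbitrary dependence among all the variables.

**Theorem 1.** *There are absolute constants $C,c$ with the following property. Suppose that Assumption 1 holds, $q\ge2$, $M\ge1$ and $\log(2p)\le t\le cn/\kappa^2$. Put*
$$\Delta(x)=C\kappa^{3/2}\left\{\Big(\frac{xt}{n\sqrt r}\Big)^{1/2}+\frac{t}{n\sqrt r}+\frac{M\sqrt t}{n}\right\},\qquad \alpha=Cpe^{-t}+\Big(\frac{CH_{n,q}}{M}\Big)^q.$$

*(1) With probability at least $1-\alpha$,*
$$|\theta\widehat R_j-R_j|\le\Delta(R_j)\quad\text{for all }j.\tag{3.1}$$
*If also $q\ge4$, $M^4\le n$ and $K_4^4t\le cn$, then with probability at least $1-\alpha$,*
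$$|\widehat R_j-R_j|\le K_4^2\Delta(R_j)\quad\text{for all }j.\tag{3.2}$$

*(2) [Sure Screening Property] Let $R_{(L+1)}$ be the $(L+1)$th largest utility. If $R_{\min}-R_{(L+1)}>2\Delta(R_{\min})$, then $P(\mathcal G\subseteq\widehat{\mathcal G}_L)\ge1-\alpha$.*

*(3) [Ranking Consistency Property] If $R_{\min}-\max_{j\in\bar{\mathcal G}}R_j>2\Delta(R_{\min})$, then*
$$P\Big(\min_{j\in\mathcal G}\widehat R_j>\max_{j\in\bar{\mathcal G}}\widehat R_j\Big)\ge1-\alpha.$$

**Remark 2.** The factor $\theta$ is common to all predictors and does not affect the ranking. The response term in $\alpha$ has no factor $p$, so finitely many moments are compatible with exponentially many predictors. With $r_*=\min(r,n/M^2)$, Proposition 1 and (3.2) give
$$\max_j|\widehat R_j-R_j|\le CK_4^2\kappa^2\sqrt{t/(nr_*)}.\tag{3.3}$$
This improves the usual rate $\sqrt{t/n}$ by the factor $\sqrt{r_*}$.

**Remark 3.** Theorem 1 extends to the unbounded predictor kernels of Shi et al. (2026). Suppose that $E\exp\{t'k_\phi^{2\varpi}(X_j,X_j)\}$ is uniformly bounded for some $t'>0$, and that the $\mathcal A^2(X_j)$ are bounded away from zero. Then, for large $n$, the theorem holds with $\kappa=C'(t+\log n)^{1/(2\varpi)}$; see Section S2. If $K_q$ is bounded for some $q>4$ and $H_{n,q}\ll M\le n^{1/4}$, then (3.3) gives a uniform error $o_P(n^{-\tau})$ whenever
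$$\log(np)=o\big[\min\{(n^{1-2\tau}r_*)^{\varpi/(\varpi+2)},\ n^{\varpi/(\varpi+1)}\}\big].$$
Since $r_*\ge1$, this range contains (1.1).

We now turn to the exact boundary. Fix the kernels and the marginal laws of $X_1,\dots,X_p$ and $Y$. For $\rho>0$, let $\mathcal P(\rho)$ be the set of joint laws with these marginals such that:

- $|\mathcal G|\le s$ and $R_{\min}\ge\rho$;
- $X_j$ is independent of $Y$ for all but at most $L/2$ indices $j$.

No other restriction is placed on the dependence among the predictors. Put
$$\rho_n=\frac{\sqrt\ell}{n}+\frac{\ell}{n\sqrt r}.$$

**Theorem 2.** *Suppose that Assumptions 1–3 hold, and fix $\delta\in(0,1)$.*

*(1) There is a constant $C_\kappa$, depending only on $\kappa$, such that $P(\mathcal G\subseteq\widehat{\mathcal G}_L)\to1$ uniformly over $\mathcal P(C_\kappa\rho_n)$.*

*(2) If $\ell=o(r)$, then $P(\mathcal G\subseteq\widehat{\mathcal G}_L)\to1$ uniformly over $\mathcal P\{(2+\delta)\sqrt\ell/n\}$.*

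*(3) [Ranking Consistency Property] Replace $\ell$ by $\log p$ in Assumption 3 and in the hypotheses of (1) or (2). If every inactive predictor is independent of $Y$, then $\min_{\mathcal G}\widehat R_j>\max_{\bar{\mathcal G}}\widehat R_j$ with probability tending to one.*

In the next theorem, the supremum is over all procedures $\widehat{\mathcal G}$, possibly randomized, that return at most $L$ indices. They may use the marginal laws.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and $\ell\to\infty$. Then*
$$\sup_{\widehat{\mathcal G}}\ \inf_{P\in\mathcal P(\rho)}P(\mathcal G\subseteq\widehat{\mathcal G})\to0$$
*in each of the following cases.*

*(1) $r\to\infty$, $\sqrt\ell\operatorname{tr}(\Sigma)=o(n)$, and $\rho=(2-\delta)\sqrt\ell/n$ for a fixed $\delta\in(0,1)$.*

*(2) $\ell\le n$ and $\rho=c_0\ell/(2\kappa^3n\sqrt r)$, where $c_0>0$ is such that some function $u$ satisfies*
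$$|u|\le1,\qquad Eu(Y)=0,\qquad\|E\{u(Y)\psi\}\|^2\ge c_0/\sqrt r.\tag{3.4}$$

**Remark 4.** Suppose that Assumptions 1–3 hold and $\sqrt\ell\operatorname{tr}(\Sigma)=o(n)$. If $\ell=o(r)$, the minimax screening boundary is exactly $2\sqrt\ell/n$, and the unmodified KC-SIS attains it. If (3.4) holds with a fixed $c_0$, then $\rho_n$ is the optimal order for every $r$. This follows from Theorem 3(1) when $r>\ell$ and from Theorem 3(2) when $r\le\ell$.

For a comparison of exponents, let $r\asymp n^\beta$, $R_{\min}\asymp n^{-\tau}$, $s\le n$ and $\ell\asymp n^\nu$ with $0<\nu<1$, and let each $K_q$ be bounded. Theorem 2 applies when
$$\nu<\min\{2-2\tau,\ 1-\tau+\beta/2\}.$$
For $\beta=1$ and $\tau=0.6$, this allows $\nu<0.8$. A signal requirement of order $\ell/n$ allows $\nu<0.4$, and (1.1) does not apply. These comparisons are at a given value of $R_{\min}$. They do not imply that adding noise coordinates to $Y$ helps, because doing so can also reduce $R_{\min}$.

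### 3.2 Screening based on partial kernel correlation

Following Shi et al. (2026), let $\mathcal G_z=\{j:Q_j\ne0\}$. PKC-SIS ranks the predictors by $\widehat Q_j$.

**Assumption 4.** The standardized feature of $Z$ has squared norm at most $\kappa$. For some $c_z>0$, we have $R_{ZY}\le1-c_z$ and $\max_jR_{jZ}\le1-c_z$.

**Theorem 4.** *Suppose that Assumptions 1 and 4 hold, $q\ge4$, $K_q<\infty$ and $1\le M\le n^{1/4}$. There are constants $C',c'$, depending only on $\kappa$, $K_4$ and $c_z$, with the following property. Let $\log(2p+2)\le t\le c'n$ and $\Delta_z=C'\sqrt{t/(nr_*)}$. With probability at least $1-C'\alpha$:*

*(1) $\max_j|\widehat Q_j^{1/2}-Q_j^{1/2}|\le\Delta_z$;*

*(2) if $\min_{j\in\mathcal G_z}Q_j>4\Delta_z^2$, then $\{j:\widehat Q_j>\Delta_z^2\}=\mathcal G_z$, so every active predictor is ranked above every inactive one.*

**Remark 5.** The required signal is of order $t/(nr_*)$, and $t$ may be taken of order $\log p$. Theorem 2 of Shi et al. (2026) requires the order $n^{-\tau_z}$ with $\tau_z<1/2$.

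### 3.3 Kernel choice

The conditions on the response hold for the Gaussian kernel in every dimension $m$.

**Proposition 2.** *Let $Y$ be normal in $\mathbb R^m$ with covariance $\Omega\ne0$. Let $k_\psi(y,y')=\exp(-\|y-y'\|^2/\sigma^2)$ with $\sigma^2\ge\operatorname{tr}(\Omega)$. Then, with absolute constants,*
$$\mathcal A^2(Y)\asymp\frac{\|\Omega\|_F^2}{\sigma^4},\qquad r\asymp\frac{\|\Omega\|_F^2}{\|\Omega\|^2},\qquad\operatorname{tr}(\Sigma)\le C\sqrt m,\qquad K_q\le Cq\quad(q\ge2).$$
*Moreover, (3.4) holds with an absolute $c_0$, and $H_n\le C\log^{3/2}n$.*

The bandwidth $\sigma^2=E\|Y-Y'\|^2$ is covered. If $\Omega$ has a bounded condition number, then $r\asymp m$. With $\kappa$ fixed and $s=o(\ell)$, the exact boundary $2\sqrt\ell/n$ therefore holds throughout
$$\ell\ll m\ll n^2/\ell,\qquad 1\ll\ell\ll n/\log^3n.$$

Heavy tails are covered as well. Let the coordinates of $Y$ be independent with a common fixed law, and let $k_\psi(y,y')=\sum_{a\le m}k(y_a,y_a')$. Suppose that the fixed kernel $k$ has positive kernel variance and $E|k(Y_1,Y_1')|^{q_0}<\infty$ for some $q_0>2$. Then $\Sigma$ is a direct sum of $m$ equal blocks, so $r\asymp m$ and $\operatorname{tr}(\Sigma)\asymp\sqrt m$. Rosenthal's inequality gives $K_{q_0}=O(1)$.

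## 4. Concluding Remarks

Under the conditions of Remark 4, the screening boundary for a response with $r\gg\log(p/L)$ is $2\sqrt{\log(p/L)}/n$, and KC-SIS attains it. When $r$ is of order $\log(p/L)$ or smaller, we determine only the order of the boundary, under (3.4). We do not claim an exact boundary for PKC-SIS. Our kernels are nonrandom, so bandwidths estimated from the same sample need a separate argument.

## Supplementary Material

### S1. Preliminaries

Let $\varepsilon_i,\varepsilon_i'$ be independent random signs. We use four standard facts. For (T1) and (T2), see Vershynin (2018, Chapters 2 and 6).

**(T1)** For convex $\Phi$ and independent $x_i$,
$$E\Phi\Big\{\sum_i(x_i-Ex_i)\Big\}\le E\Phi\Big(2\sum_i\varepsilon_ix_i\Big).$$
If the $x_i$ are centered and the $b_{il}$ are bounded bilinear maps into a finite-dimensional space, then
$$E\Phi\Big\{\sum_{i\ne l}b_{il}(x_i,x_l)\Big\}\le E\Phi\Big\{4\sum_{i,l}b_{il}(x_i,x_l')\Big\}.$$
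For this vector-valued form, write the left sum as $4E_I\sum_{i\in I,l\notin I}$ for a uniform random subset $I$. Given $I$, replace $x_l$ by $x_l'$. The resulting sum is the conditional expectation of the full decoupled sum given $(x_i)_{i\in I}$ and $(x_l')_{l\notin I}$. Two uses of Jensen's inequality give the claim.

**(T2)** By the Hoeffding and Hanson–Wright inequalities, for fixed $a$ and $B$, each of the events
$$|a^\top\varepsilon|>\sqrt{2x}\|a\|,\qquad|\varepsilon^\top B\varepsilon'|>C(\sqrt x\|B\|_F+x\|B\|)$$
has probability at most $2e^{-x}$.

**(T3)** If $\|\xi_i\|^2,\|\xi_l'\|^2\le a$, the matrix $(S_{il}\langle\xi_i,\xi_l'\rangle)$ has operator norm at most $a\|S\|$. Indeed, its bilinear form at $(x,y)$ is that of $S\otimes I$ at $(x_i\xi_i)_i$ and $(y_l\xi_l')_l$.

**(T4)** For independent centered real variables and $1\le u\le2$, $E|\sum x_i|^u\le2\sum E|x_i|^u$ (von Bahr and Esseen, 1965).

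**Proof of Proposition 1.** Let $(\mu_b,e_b)$ be the eigenpairs of $\Sigma$ with $\mu_b>0$. The variables $\langle\psi,e_b\rangle/\sqrt{\mu_b}$ are orthonormal. Define $B_je_b=E(\phi_j\langle\psi,e_b\rangle)/\sqrt{\mu_b}$, and $B_j=0$ on the null space of $\Sigma$. Bessel's inequality gives the bound on $\|B_j\|_F$. Finally, $R_j\le\|B_j\|_F^2\|\Sigma\|$. $\square$

The next lemma is a form of Rudelson's (1999) estimate. Its proof uses an offset symmetrization, in the spirit of Liang, Rakhlin and Sridharan (2015).

**Lemma 1.** *Let $v_1,\dots,v_N$ be independent random vectors in a Hilbert space with $E\|v_i\|^q\le a^q$, where $q\ge2$. There is a random $V\ge0$ such that*
$$\sum_iv_i\otimes v_i\preceq3\sum_iE(v_i\otimes v_i)+V^2I,\qquad\|V\|_q\le CaN^{1/q}\sqrt{q+\log N}.$$

*Proof.* Put $A_i=v_i\otimes v_i$ and $\lambda_+(A)=\sup_{\|x\|\le1}\langle x,Ax\rangle$. The map $\lambda_+$ is nonnegative and sublinear. Define $V^2=\lambda_+\{\sum(A_i-3EA_i)\}$. The operator $A_i-3A_i'$ has the same law as $(2\varepsilon_i-1)A_i+(-2\varepsilon_i-1)A_i'$. Jensen's inequality therefore gives
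$$\|V^2\|_{q/2}\le2\Big\|\lambda_+\Big\{\sum_i(2\varepsilon_i-1)A_i\Big\}\Big\|_{q/2}.$$

Condition on the $v_i$ and work in their span, which has dimension at most $N$. If it is nonzero, put $u=(2\max\|v_i\|^2)^{-1}$. Then
$$\log E_\varepsilon e^{u(2\varepsilon_i-1)A_i}\preceq2u^2A_i^2-uA_i\preceq0.$$
For independent self-adjoint matrices $D_i$, Tropp (2012, Theorem 3.6) gives
$$P\Big\{\lambda_{\max}\Big(\sum D_i\Big)\ge x\Big\}\le e^{-ux}\operatorname{tr}\exp\Big(\sum\log Ee^{uD_i}\Big).$$
Here the right side is at most $Ne^{-ux}$. The conditional $L^{q/2}$ norm is thus at most $C(q+\log N)\max\|v_i\|^2$. The claim follows from $E\max\|v_i\|^q\le Na^q$. $\square$

**Lemma 2.** *Let $\zeta_i,\zeta_i'$, $i\le N\le n$, be i.i.d. and centered, with covariance $\Sigma$ and $\|\langle\zeta_1,\zeta_1'\rangle\|_q\le2K_q$. Put $v_i=\Sigma^{1/2}\zeta_i$ and $S=(\langle\zeta_i,\zeta_l'\rangle)_{i,l\le N}$. There is a random $V\ge0$ with $\|V\|_q\le CH_{n,q}$ such that*
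$$\sum_iv_i\otimes v_i\preceq3N\Sigma^2+V^2I,\qquad\|S\|\le\frac{3N}{\sqrt r}+\sqrt NV,\qquad\|S\|_F\le3N+\sqrt NV.$$

*Proof.* Since $\|v_i\|^2=E(\langle\zeta_i,\zeta_1'\rangle^2\mid\zeta_i)$, we have $E\|v_i\|^2=1$ and $E\|v_i\|^q\le(2K_q)^q$. Lemma 1 gives the first inequality. Applied to $v_l'=\Sigma^{1/2}\zeta_l'$ and to the scalars $\|v_l'\|$, it also gives
$$\Big\|\sum_lv_l'\otimes v_l'\Big\|\le3N/r+V_1^2,\qquad\sum_l\|v_l'\|^2\le3N+V_2^2.$$

Given the $\zeta_l'$, the rows $S_i$ of $S$ are independent with second moment matrix $(\langle v_l',v_k'\rangle)_{l,k}$. Minkowski's inequality gives $E\|S_i\|^q\le(2K_q\sqrt N)^q$. Apply Lemma 1 conditionally to the rows and to their norms, and then integrate its moment bound. We obtain
$$\|S\|^2\le3N(3N/r+V_1^2)+NV_3^2,\qquad\|S\|_F^2\le3N(3N+V_2^2)+NV_4^2.$$
All five remainder variables have $L^q$ norm at most $CH_{n,q}$. Take $V$ to be twice their sum. $\square$

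We also need a pairing representation. Write $\phi_{ij},\psi_i$ for the features of the $i$th observation. Let $N=\lfloor n/2\rfloor$, and for $i\le N$ put
$$\xi_{ij}=\frac{\phi_{2i-1,j}-\phi_{2i,j}}{\sqrt2},\qquad\zeta_i=\frac{\psi_{2i-1}-\psi_{2i}}{\sqrt2},\qquad W_{ij}=\xi_{ij}\otimes\zeta_i.$$
Then $\|\xi_{ij}\|^2\le2\kappa$, $EW_{ij}=\Gamma_j$, and the $\zeta_i$ satisfy the conditions of Lemma 2. Let
$$U_j=\widehat{\mathcal A}^2(X_j,Y)\big/\{\mathcal A^2(X_j)\mathcal A^2(Y)\}^{1/2}.$$
We claim that $U_j$ is the average, over all permutations of the sample, of
$$U_j^*=\frac1{N(N-1)}\sum_{i\ne l}\langle W_{ij},W_{lj}\rangle.\tag{S.1}$$

To see this, use the standardized kernels. Adding $u_i+u_l$ to the off-diagonal entries of a kernel matrix does not change $g_{13}-g_{14}-g_{23}+g_{24}$. By symmetry, the average in question therefore equals the average of $\tilde g_{ac}(\tilde s_{ac}-\tilde s_{ad}-\tilde s_{bc}+\tilde s_{bd})$ over distinct $a,b,c,d$. The rows of $\tilde S$ sum to zero, so summing the bracket over $b,d$ gives
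$$\{(n-2)(n-3)+2(n-3)+2\}\tilde s_{ac}=(n-1)(n-2)\tilde s_{ac}.$$
This proves the claim.

In the same way, $\theta_j^2$ is a permutation average of means of $\lfloor n/4\rfloor$ independent copies of $\langle\xi_{1j},\xi_{2j}\rangle^2$, as in Hoeffding (1963). These copies lie in $[0,4\kappa^2]$, have mean one, and have variance at most $4\kappa^2$. Bernstein's moment generating function bound and Jensen's inequality give
$$P\big(|\theta_j^2-1|>C\kappa\sqrt{t/n}\big)\le2e^{-t},\qquad 0<t\le n/\kappa^2.\tag{S.2}$$
The same representation holds for $\theta^2$, with $\langle\zeta_1,\zeta_2\rangle^2$. By (T4), $\theta\to1$ in probability under Assumption 2.

### S2. Proofs of Theorem 1, Remark 3 and Theorem 4

The idea is to symmetrize all $p$ statistics together, so that their tails are controlled by one Gram matrix of the response.

**Step 1: the numerators.** Let $w_j$ be $C_1\kappa$ times the expression in braces in $\Delta(R_j)$, where $C_1$ is a large absolute constant. Define the convex function $\Phi(z)=(\max_j|z_j|/w_j-1)_+$ on $\mathbb R^p$. We have
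$$U_j^*-R_j=\frac2N\sum_i\langle\Gamma_j,W_{ij}-\Gamma_j\rangle+\frac1{N(N-1)}\sum_{i\ne l}\langle W_{ij}-\Gamma_j,W_{lj}-\Gamma_j\rangle.$$
By (S.1), convexity and (T1),
$$E\Phi(U-R)\le\tfrac12E\Phi(I)+\tfrac12E\Phi(J),$$
where
$$I_j=\frac8N\sum_i\varepsilon_i\langle\xi_{ij},B_jv_i\rangle,\qquad J_j=\frac{32}{N(N-1)}\sum_{i,l}\varepsilon_i\varepsilon_l'S_{il}\langle\xi_{ij},\xi_{lj}'\rangle.$$

Let $V$ be as in Lemma 2. That lemma and Proposition 1 give
$$\sum_i\langle\xi_{ij},B_jv_i\rangle^2\le2\kappa\{3N\operatorname{tr}(B_j\Sigma^2B_j^*)+\kappa V^2\}\le2\kappa(3NR_j/\sqrt r+\kappa V^2).$$
By (T3), the matrix in $J_j$ has operator norm at most $2\kappa\|S\|$. Its Frobenius norm is at most $2\kappa\|S\|_F$.

Condition on everything except the signs, and use (T2) with $x=ut$, $u\ge1$. Each of the bounds
$$|I_j|\le Cu\kappa\Big\{\Big(\frac{R_jt}{n\sqrt r}\Big)^{1/2}+\frac{V\sqrt t}{n}\Big\},\qquad|J_j|\le Cu\kappa\Big\{\frac{\sqrt t}{n}+\frac{t}{n\sqrt r}+\frac{V(\sqrt t+t)}{n^{3/2}}\Big\}$$
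fails with conditional probability at most $2e^{-ut}$. Put $\bar V=\max(1,V/M)$. Since $t\le n$, both right sides are at most $u\bar Vw_j$ if $C_1$ is large.

A union bound and integration over $u$ show that $E_\varepsilon\Phi(I)$ and $E_\varepsilon\Phi(J)$ are at most
$$\bar V-1+\bar V\cdot2pe^{-t}/t\le3pe^{-t}+3(V/M)^q.\tag{S.3}$$
Here we used $t\ge\log(2p)$. By Markov's inequality,
$$P(|U_j-R_j|>2w_j\text{ for some }j)\le3pe^{-t}+3(CH_{n,q}/M)^q.$$

**Step 2: the denominators.** If $c$ is small, the complement of the event in (S.2) implies $|\theta_j^2-1|\le1/2$. Then $\theta\widehat R_j=U_j/\theta_j$. This also holds when $\theta=0$, since both sides vanish. Thus
$$|\theta\widehat R_j-R_j|\le2|U_j-R_j|+C\kappa R_j\sqrt{t/n}.$$
By Proposition 1,
$$R_j\sqrt{t/n}\le\{\kappa R_jt/(n\sqrt r)\}^{1/2}.\tag{S.4}$$
This proves (3.1).

For (3.2), let $a_i$, $i\le\lfloor n/4\rfloor$, be independent copies of $\langle\zeta_1,\zeta_2\rangle^2$. Lemma 1, in dimension one and with exponent $q/2$, gives
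$$\sum_ia_i^2\le CnK_4^4+V_0^2,\qquad\|V_0\|_{q/2}\le CH_{n,q}^2.$$
Apply symmetrization, (T2) and (S.3) to the single mean of the $a_i$, with $V_0/M^2$ and $q/2$ in place of $V/M$ and $q$. Outside an event of probability $3e^{-t}+3(CH_{n,q}/M)^q$, this gives
$$|\theta^2-1|\le C\big(K_4^2\sqrt{t/n}+M^2\sqrt t/n\big)\le2CK_4^2\sqrt{t/n}\le1/2.$$
Now $|\widehat R_j-R_j|\le2|\theta\widehat R_j-R_j|+2R_j|\theta^2-1|$. Using (S.4) and enlarging $C$ proves (3.2).

**Step 3: screening and ranking.** Either gap condition implies $\Delta(R_{\min})<R_{\min}$. Since $\Delta(x)/x$ decreases, $x-\Delta(x)$ increases for $x\ge R_{\min}$. On the event (3.1), every active $j$ therefore satisfies
$$\theta\widehat R_j\ge R_{\min}-\Delta(R_{\min}).$$
Every $j$ with $R_j<R_{\min}-2\Delta(R_{\min})$ satisfies the opposite strict inequality. In (2) this includes all but at most $L$ indices, and in (3) it includes all inactive indices. $\square$

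**Proof of Remark 3.** Multiply the feature $k_\phi(x,\cdot)$ by $1\{k_\phi(x,x)\le a\}$, where $a^{2\varpi}$ is a large multiple of $t+\log n$. Then $P\{k_\phi(X_j,X_j)>a\}\le n^{-8}e^{-t}$. Hence no sample quantity changes outside an event of probability $pe^{-t}$.

By the Cauchy–Schwarz inequality, the feature changes by $O(n^{-2})$ in $L^2$. So does its standardized version, because the kernel variances are bounded away from zero. The argument of Proposition 1, applied to the difference, shows that $R_j$ changes by $O(n^{-2})$. The effects of this change on both sides of (3.1) and (3.2) are absorbed by the term $M\sqrt t/n$. The truncated kernel satisfies Assumption 1 with $\kappa=O(a)$, so Theorem 1 applies to it. $\square$

**Proof of Theorem 4.** Apply (3.3) with $Z$ as an additional predictor. The errors in $\widehat R_j$ and $\widehat R_{ZY}$ are then $O\{\sqrt{t/(nr_*)}\}$. Hoeffding's inequality for bounded U-statistics and (S.2) give $\max_j|\widehat R_{jZ}-R_{jZ}|=O(\sqrt{t/n})$ outside an event of probability $Cpe^{-t}$.

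Write $Q_j^{1/2}=|f(R_j,R_{ZY},R_{jZ})|$, where
$$f(a,b,d)=\frac{a-bd}{\sqrt{(1-b^2)(1-d^2)}}.$$
Consider the segment joining the population and sample arguments. If $c'$ is small, then $|b|,|d|\le1-c_z/2$ on it. Proposition 1 and the error bounds also give $|a|+|b|=O(r_*^{-1/2})$. Hence $\partial_af$ and $\partial_bf$ are $O(1)$, while $\partial_df=O(r_*^{-1/2})$. The mean value theorem proves (1). Part (2) follows because $Q_j=0$ outside $\mathcal G_z$. $\square$

### S3. Proof of Theorem 2

We need a Hanson–Wright inequality whose variance constant is asymptotically exact. Related inequalities are due to Bellec (2019) and Chen and Yang (2021). Skórski (2027) obtains exact constants when the sub-Gaussian proxy equals the variance, which need not hold for kernel features.

**Lemma 3.** *Let $\phi_1,\dots,\phi_n$ be i.i.d. centered Hilbert space vectors with $\|\phi_i\|^2\le\kappa$ and with covariance of Hilbert–Schmidt norm one. Let $A=(a_{il})$ be symmetric, with zero diagonal and $\|A\|_F=1$. Put $T=\sum_{i,l}a_{il}\langle\phi_i,\phi_l\rangle$. For each $\delta>0$ there is $c(\delta,\kappa)>0$ such that*
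$$\log Ee^{uT}\le(1+\delta)u^2\qquad\text{whenever }|u|\,\|A\|\le c(\delta,\kappa).$$

*Proof.* It suffices to prove the bound $(1+C\delta)u^2$ for $\delta<1/2$. Split the covariance spectrum at a level $\lambda_0>0$, and write $\phi_i=\Lambda^{1/2}z_i\oplus\chi_i$. Here $\Lambda$ contains the eigenvalues above $\lambda_0$, and $z_i$ has identity covariance with $\|z_i\|\le b:=\sqrt{\kappa/\lambda_0}$. The covariance of $\chi_i$ has norm at most $\lambda_0$. Accordingly, $T=T_1+T_2$.

*The small eigenvalues.* Fix $h_0>0$. If $\|h\|\ge h_0$, use $|\langle h,\chi_i\rangle|\le\sqrt\kappa\|h\|$. Otherwise use $e^x\le1+x+x^2e^{|x|}/2$. Together these give
$$Ee^{\langle h,\chi_i\rangle}\le e^{v\|h\|^2/2},\qquad v=\max\big(2\sqrt\kappa/h_0,\ \lambda_0e^{\sqrt\kappa h_0}\big).$$
Choose $h_0$ and then $\lambda_0$ so that $64v\kappa\le\delta^2$. Decouple, integrate out the copies, and symmetrize. We get
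$$Ee^{uT_2}\le E\exp\Big(8u^2v\sum_l\Big\|\sum_ia_{il}\chi_i\Big\|^2\Big)\le E\exp(32u^2v\,\varepsilon^\top B\varepsilon),$$
where $B_{ik}=(A^2)_{ik}\langle\chi_i,\chi_k\rangle$. This matrix is positive semidefinite, with $\operatorname{tr}B\le\kappa$ and, by (T3), $\|B\|\le\kappa\|A\|^2$. For a standard normal vector $g$ and $\lambda\ge0$ with $\lambda\|B\|\le1/4$,
$$Ee^{\lambda\varepsilon^\top B\varepsilon}=Ee^{\sqrt{2\lambda}\,g^\top B^{1/2}\varepsilon}\le Ee^{\lambda g^\top Bg}\le e^{2\lambda\operatorname{tr}B}.$$
Hence $\log Ee^{uT_2}\le\delta^2u^2$ when $|u|\|A\|$ is small.

*The large eigenvalues.* Let $w$ equal $1+\delta+D$ with probability $\delta/D$, and $1+\delta$ otherwise. Then $Ew=1+2\delta$ and $w\le\bar w:=1+\delta+D$. If $D=D(\delta,\kappa)$ is large enough, then
$$Ee^{\langle h,z_i\rangle}\le Ee^{w\|h\|^2/2}\qquad\text{for every }h.\tag{S.5}$$
Indeed, for $\|h\|\le h_1:=b^{-1}\log(1+\delta)$, the left side is at most $e^{(1+\delta)\|h\|^2/2}$. For $\|h\|>h_1$, it is at most $e^{b\|h\|^2/h_1}$. This is at most $(\delta/D)e^{D\|h\|^2/2}$ once $(D/2-b/h_1)h_1^2\ge\log(D/\delta)$.

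Since $A$ has zero diagonal, $T_1$ is affine in each $z_i$. By (S.5), replacing the $z_i$ one at a time by independent vectors $\sqrt{w_i}\,g_i$ cannot decrease $Ee^{uT_1}$. Given the $w_i$, the result is a Gaussian quadratic form with the traceless matrix $G=(a_{il}\sqrt{w_iw_l})\otimes\Lambda$. Its log moment generating function is at most $u^2\|G\|_F^2/(1-2|u|\|G\|)$, and $\|G\|\le\bar w\|A\|$. For small $|u|\|A\|$, it follows that
$$Ee^{uT_1}\le Ee^{(1+\delta)u^2F},\qquad F=\sum_{i,l}a_{il}^2w_iw_l,\qquad EF=(1+2\delta)^2.$$

Changing $w_i$ changes $F$ by at most $2\bar w^2\|A_i\|^2$, where $A_i$ is the $i$th row of $A$. Also $\sum_i\|A_i\|^4\le\|A\|^2$. The bounded differences inequality (McDiarmid, 1989) gives
$$\log Ee^{\lambda(F-EF)}\le\lambda^2\bar w^4\|A\|^2/2.$$
Taking $\lambda=(1+\delta)u^2$ yields $\log Ee^{uT_1}\le(1+C\delta)u^2$ for small $|u|\|A\|$.

Finally, Hölder's inequality gives
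$$\log Ee^{uT}\le(1-\delta)\log Ee^{uT_1/(1-\delta)}+\delta\log Ee^{uT_2/\delta}\le(1+C\delta)u^2.\qquad\square$$

We now prove Theorem 2. All estimates below are uniform over the classes in its statement.

**Step 1: active predictors.** Take $C_\kappa\ge1$. In both (1) and (2), $R_{\min}\ge\rho_n$ for large $n$. We claim that
$$\max_{j\in\mathcal G}|\widehat R_j/R_j-1|\to0\quad\text{in probability}.\tag{S.6}$$
By passing to subsequences, we may assume that either $s=o(\ell)$ or $H_n^2\log(2s)=o(\ell)$.

Suppose first that $s=o(\ell)$. By (S.1) and the variance formula for U-statistics,
$$\operatorname{Var}(U_j)\le\frac4NE\langle\Gamma_j,W_{1j}\rangle^2+\frac{2E\langle W_{1j},W_{2j}\rangle^2}{N(N-1)}\le C\Big(\frac{\kappa R_j}{n\sqrt r}+\frac{\kappa^2}{n^2}\Big)\le\frac{C\kappa^2R_j^2}{\ell}.$$
Chebyshev's inequality, (S.2) with $t=2\ell$, and $\theta\to1$ now give (S.6).

In the other case, apply Theorem 1(1) to the active predictors only. Choose $q$ with $H_{n,q}\le2H_n$, and put $t=\nu_n\log(2s)$ and $M=\nu_nH_n$. Let $\nu_n\to\infty$ so slowly that $M^2t=o(\ell)$. Then $\alpha\to0$ and $\max_{j\in\mathcal G}\Delta(R_j)/R_j\to0$, which again gives (S.6).

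**Step 2: the response matrix.** Let $S_0=(\langle\psi_i,\psi_l\rangle1_{i\ne l})$, and let $\tilde S$ be its U-centered version. Apply (T1), and then Lemma 2 with $N=n$ and $\zeta_i=\psi_i$. This gives
$$E(\|S_0\|-12n/\sqrt r)_+\le C\sqrt nH_n=o(n/\sqrt\ell).$$
With $\mathbf J$ the matrix of ones, $\tilde S$ is the off-diagonal part of
$$S_0-\frac{S_0\mathbf J+\mathbf JS_0}{n-2}+\frac{\mathbf JS_0\mathbf J}{(n-1)(n-2)}.$$
Hence $\|\tilde S\|\le16\|S_0\|$. Also $\|\tilde S\|_F=\theta\sqrt{n(n-3)}$. There is therefore an event $\mathcal E$, determined by the responses and of probability tending to one, on which $A=\tilde S/\|\tilde S\|_F$ is defined and
$$\|A\|\le a_n:=200/\sqrt r+o(\ell^{-1/2}).$$
Here $a_n$ is deterministic.

**Step 3: predictors independent of $Y$.** The rows of $A$ sum to zero. Thus, when $\theta_j>0$,
$$\widehat R_j=\frac{T_j}{\theta_j\sqrt{n(n-3)}},\qquad T_j=\sum_{i,l}a_{il}\langle\phi_{ij},\phi_{lj}\rangle.$$
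If $X_j$ is independent of $Y$, Lemma 3 applies conditionally on the responses. We work on $\mathcal E$.

For (1), take $u=\min\{\sqrt\ell,c(1,\kappa)/a_n\}$. The conditional probability that $T_j>2u+2\ell/u$ is at most $e^{-2\ell}$. Moreover, $2u+2\ell/u\le C_\kappa n\rho_n/4$ if $C_\kappa$ is large. Put $z_n=C_\kappa\rho_n/2$.

For (2), $\sqrt\ell\,a_n\to0$. Lemma 3, with $u=\sqrt\ell$ and $\delta/8$ in place of $\delta$, gives
$$P\{T_j>(2+\delta/4)\sqrt\ell\mid y_1,\dots,y_n\}\le e^{-(1+\delta/8)\ell}.$$
Put $z_n=(2+\delta/2)\sqrt\ell/n$.

In both cases, (S.2) with $t=2\ell$ gives $P(\widehat R_j>z_n,\ \mathcal E)\le3e^{-(1+\delta/8)\ell}$ for large $n$. Since $pe^{-\ell}=L$, the expected number of these exceedances on $\mathcal E$ is $o(L)$. With probability tending to one, there are fewer than $L/2$ of them.

At most $L/2$ other predictors exist, so at most $L$ statistics exceed $z_n$. By (S.6), all active statistics exceed $z_n$ with probability tending to one. This proves (1) and (2). If $\ell$ is replaced by $\log p$, the expected number of exceedances is $o(1)$, which proves (3). $\square$

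### S4. Proof of Theorem 3

Let $P_0$ make all the predictors and the response independent, with the given marginals. For any procedure, some index $j$ satisfies
$$P_0(j\in\widehat{\mathcal G})\le L/p=e^{-\ell}.\tag{S.7}$$
We change only the joint law of $(X_j,Y)$, and keep the other predictors independent of this pair. All estimates are uniform in $j$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma_j$, padded with zeros if necessary. Let $\phi^a(x)$ be the corresponding coordinates of the standardized feature. Then $\sum\lambda_a^2=1$, $\sum\lambda_a\le\kappa$ and $E(\phi^a\phi^b)=\lambda_a1_{a=b}$.

**Proof of (2).** Use the density $1+\{\ell/(2n\kappa)\}^{1/2}\phi^1(x)u(y)$ with respect to $P_0$. It preserves both marginals. Since $\lambda_1\ge1/\kappa$, it gives $\mathcal G=\{j\}$ and
$$R_j=\frac{\ell\lambda_1^2}{2n\kappa}\|E\{u(Y)\psi\}\|^2\ge\rho.$$
Under $P_0$, the likelihood ratio of the sample has second moment at most $\{1+\ell/(2n)\}^n\le e^{\ell/2}$. The Cauchy–Schwarz inequality and (S.7) give $P(j\in\widehat{\mathcal G})\le e^{-\ell/4}$. $\square$

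**Proof of (1).** We use a random alternative with variances matched to the eigenvalues, as is classical in Gaussian sequence models (Ingster and Suslina, 2003). To obtain the exact constant, we bound the successive Bayes predictive densities by Gaussian integration by parts.

**Step 1: the prior.** Fix $\eta\in(0,1/10)$ and put
$$\vartheta=2(1-2\eta)\sqrt\ell/n,\qquad k=\lceil\kappa^2/\eta\rceil,\qquad\beta=\eta/(2\sqrt{k\kappa}).$$
Then $\sum_{a\le k}\lambda_a^2\ge1-\eta$. Let $\psi^\circ$ be the projection of $\psi$ on finitely many eigenvectors of $\Sigma$, chosen so that its covariance satisfies $\|\Sigma_\circ\|_F^2\ge1-\eta$. Put $b(y)=\|\Sigma^{1/2}\psi(y)\|$. As in Lemma 2, $Eb^2(Y)=1$ and $\|b(Y)\|_{q_0}\le K_{q_0}$.

Let $\gamma=(\gamma_1,\dots,\gamma_k)$ consist of independent standard normal vectors in the range of this projection. Define
$$f_a(y)=\sqrt\vartheta\langle\gamma_a,\psi^\circ(y)\rangle,\qquad h(x)=\beta\tanh(x/\beta),$$
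$$F_\gamma(x,y)=\sum_{a\le k}\phi^a(x)\big[h\{f_a(y)\}-E_Yh\{f_a(Y)\}\big].$$
Here $E_Y$ integrates over $Y$ with everything else fixed. We have $|F_\gamma|\le\eta$. The law $P_\gamma$ with density $1+F_\gamma$ with respect to $P_0$ has the prescribed marginals.

**Step 2: the signal.** Under $P_\gamma$,
$$R_j\ge\sum_{a\le k}\lambda_a^2\|E_Y\{h(f_a)\psi^\circ\}\|^2.$$
We have $E_Y(f_a\psi^\circ)=\sqrt\vartheta\,\Sigma_\circ\gamma_a$. Under the prior, $\|\Sigma_\circ\gamma_a\|^2$ has mean at least $1-\eta$ and variance at most $2/r\to0$.

The remainder $e(x)=x-h(x)$ is odd, with $0\le e'(x)\le\min(1,x^2/\beta^2)$. For a centered normal pair $(G_1,G_2)$, Gaussian interpolation gives
$$E\{e(G_1)e(G_2)\}=E(G_1G_2)\int_0^1E\{e'(G_1)e'(G_{2,v})\}\,dv,$$
where $(G_1,G_{2,v})$ is normal with the same marginals and $v$ times the covariance. The absolute value is therefore at most $|E(G_1G_2)|\min(1,EG_1^2/\beta^2)$. Apply this to $f_a(Y)$ and $f_a(Y')$, given $Y,Y'$. The prior mean of $\|E_Y\{e(f_a)\psi^\circ\}\|^2$ is then at most
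$$\vartheta E\big[\langle\psi^\circ(Y),\psi^\circ(Y')\rangle^2\min\{1,\vartheta\|\psi(Y)\|^2/\beta^2\}\big].$$
Integrating over $Y'$ bounds the squared inner product by $b^2(Y)$. By Hölder's inequality, the last display is at most
$$\vartheta K_{q_0}^2\{\vartheta\operatorname{tr}(\Sigma)/\beta^2\}^{1-2/q_0}=o(\vartheta).$$
Since $k$ is fixed, the following holds with prior probability tending to one:
$$R_j\ge(1-3\eta)\vartheta\ge2(1-5\eta)\sqrt\ell/n.\tag{S.8}$$

**Step 3: the predictive densities.** Let $\mathbb P$ and $\mathbb E$ refer to the joint law of $\gamma$ and a sample from $P_\gamma$. Write $o_l=(x_{lj},y_l)$, $\mathcal F_i=\sigma(o_1,\dots,o_i)$, and
$$\mathcal L_i(\gamma)=\prod_{l\le i}\{1+F_\gamma(o_l)\}.$$
For a fixed point $(x,y)$, put
$$\bar F_i(x,y)=\mathbb E\{F_\gamma(x,y)\mid\mathcal F_i\},\qquad\bar h_{ai}(y)=\mathbb E[h\{f_a(y)\}\mid\mathcal F_i].$$
The $\phi^a$ are orthogonal, so
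$$D_i:=\int\bar F_i^2\,dP_0\le\sum_{a\le k}\lambda_aE_Y\bar h_{ai}^2(Y).\tag{S.9}$$

Fix $y$ with $v:=\sqrt\vartheta\|\psi^\circ(y)\|>0$, and put $G=f_a(y)/v$. Following Stein (1986), define
$$g(x)=e^{x^2/2}\int_x^\infty h(vz)e^{-z^2/2}dz.$$
Then $xg(x)-g'(x)=h(vx)$. Since $h$ is odd and $|h(x)|\le|x|$, the function $g$ is even and $|g|\le v$. For fixed data, $\mathcal L_i$ and its gradient are bounded. Integrating by parts in $\gamma_a$ along $\psi^\circ(y)$ gives
$$\bar h_{ai}(y)=\mathbb E\Big[\frac{g(G)}{v}\big\langle\sqrt\vartheta\,\psi^\circ(y),\nabla_{\gamma_a}\log\mathcal L_i\big\rangle\ \Big|\ \mathcal F_i\Big].$$
If $v=0$, then $\bar h_{ai}(y)=0$. Jensen's inequality and (S.9) now yield
$$D_i\le\vartheta\sum_{a\le k}\lambda_a\mathbb E\big(\|\Sigma^{1/2}\nabla_{\gamma_a}\log\mathcal L_i\|^2\mid\mathcal F_i\big)=\vartheta^2\,\mathbb E\Big(\Big\|\sum_{l\le i}\omega_l\Big\|^2\ \Big|\ \mathcal F_i\Big),\tag{S.10}$$
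where
$$\omega_l=\left(\frac{\sqrt{\lambda_a}\,\phi^a(x_{lj})\{d_a(y_l)-E_Yd_a(Y)\}}{1+F_\gamma(o_l)}\right)_{a\le k},\qquad d_a(y)=h'\{f_a(y)\}\Sigma^{1/2}\psi^\circ(y).$$

Given $\gamma$, the $\omega_l$ are i.i.d. and centered, because the density cancels the denominator. Since $0\le h'\le1$ and $1+F_\gamma\ge1-\eta$, their covariance is at most
$$(1-\eta)^{-1}\bigoplus_{a\le k}\lambda_a^2\Sigma_\circ^2.$$
Its trace is thus at most $(1-\eta)^{-1}$, and its squared Hilbert–Schmidt norm is at most $4/r$. Also $\|\omega_l\|\le2\sqrt\kappa\{b(y_l)+1\}$, which has a bounded moment of order $q_0$.

It follows that $\sum_{l\ne l'\le i}\langle\omega_l,\omega_{l'}\rangle$ has $L^2$ norm at most $Cn/\sqrt r=o(n)$. By (T4), $\sum_{l\le i}\|\omega_l\|^2$ differs from its mean given $\gamma$ by $o(n)$ in $L^1$. Both statements are uniform in $\gamma$ and $i\le n$. By (S.10) and conditional Jensen,
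$$\mathbb ED_i\le\frac{i\vartheta^2}{1-\eta},\qquad\max_{i\le n}\mathbb E\Big(D_i-\frac{i\vartheta^2}{1-\eta}\Big)_+=o(n\vartheta^2).\tag{S.11}$$

**Step 4: the likelihood ratio.** The marginal law of the sample under $\mathbb P$ has density
$$\bar{\mathcal L}=\prod_{i=1}^n\{1+\bar F_{i-1}(o_i)\}$$
with respect to $P_0^n$. Given $\mathcal F_{i-1}$, the observation $o_i$ has density $1+\bar F_{i-1}$. We have $|\bar F_{i-1}|\le\eta$ and $\int\bar F_{i-1}\,dP_0=0$. Taylor's formula for $(1+x)\log(1+x)$ shows that the $i$th term of $\log\bar{\mathcal L}$ has conditional mean at most $D_{i-1}/\{2(1-\eta)\}$. Its conditional second moment is at most $2D_{i-1}$.

By (S.11), the martingale part of $\log\bar{\mathcal L}$ is $O_{\mathbb P}(n\vartheta)=o_{\mathbb P}(\ell)$. Using (S.11) again for the conditional means,
$$\log\bar{\mathcal L}\le\frac{n^2\vartheta^2}{4(1-\eta)^2}+o_{\mathbb P}(\ell)\le(1-\eta)^2\ell+o_{\mathbb P}(\ell).$$
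Together with (S.7), this gives
$$\mathbb P(j\in\widehat{\mathcal G})\le e^{(1-\eta)\ell}e^{-\ell}+\mathbb P\{\log\bar{\mathcal L}>(1-\eta)\ell\}\to0.$$
Hence some $\gamma$ satisfies both (S.8) and $P_\gamma(j\in\widehat{\mathcal G})=o(1)$, uniformly over procedures. Take $\eta=\delta/10$. Then $P_\gamma\in\mathcal P(\rho)$ and $\mathcal G=\{j\}$. $\square$

### S5. Proof of Proposition 2

After a change of variables, the kernel is $k(z,z')=\exp\{-(z-z')^\top D(z-z')\}$, where $z,z'$ are standard normal. Here $D=\operatorname{diag}(d_1\ge\dots\ge d_m)$ contains the eigenvalues of $\Omega/\sigma^2$, and $\operatorname{tr}D\le1$. Let $\bar k$ be the doubly centered kernel, so that $\mathcal A^2(Y)=\|\bar k\|_2^2$ and $K_q=\|\bar k\|_q/\|\bar k\|_2$.

The mixed Hessian is
$$\nabla_z\nabla_{z'}k=k\{2D-4D(z-z')(z-z')^\top D\},$$
and its Frobenius norm is at most $4\|D\|_F$. The inequality of Pisier (1986) states that $\|f(z)-Ef(z)\|_q\le(\pi/2)\|\langle\nabla f(z),g\rangle\|_q$, for an independent standard normal $g$. Apply it in $z$ and then in $z'$. The Gaussian moment bound $\|g^\top Bg'\|_q\le Cq\|B\|_F$ then gives
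$$\|\bar k\|_q\le Cq\|D\|_F.$$

For the lower bound, put $u_a=\operatorname{sign}(z_a)$. Tilt the law of $(z,z')$ by $k/Ek$. The pair $(z_a,z_a')$ becomes normal with correlation $2d_a/(1+2d_a)$. Jensen's inequality gives $Ek\ge e^{-2}$, so
$$E(\bar k\,u_au_a')=Ek\cdot\frac2\pi\arcsin\frac{2d_a}{1+2d_a}\ge cd_a.$$
Bessel's inequality yields $\|\bar k\|_2\ge c\|D\|_F$. This proves the claims about $\mathcal A^2(Y)$ and $K_q$. Taking $q=\log n$ gives the bound on $H_n$.

A function in the unit ball of the reproducing kernel Hilbert space is $\sqrt{2d_1}$-Lipschitz in $z$. By the Gaussian Poincaré inequality, its variance is at most $2d_1$. Hence
$$cd_1/\|\bar k\|_2\le\|E(u_1\psi)\|^2\le\|\Sigma\|\le2d_1/\|\bar k\|_2.$$
This gives the order of $r$ and (3.4). Finally,
$$\operatorname{tr}(\Sigma)=(1-Ek)/\|\bar k\|_2\le C\operatorname{tr}(D)/\|D\|_F\le C\sqrt m.\qquad\square$$

## References

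Bellec, P. C. (2019). Concentration of quadratic forms under a Bernstein moment assumption. arXiv:1901.08736.

Blanchard, G. and Fermanian, J.-B. (2021). Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. arXiv:2109.01730.

Butucea, C., Mammen, E., Ndaoud, M. and Tsybakov, A. B. (2023). Variable selection, monotone likelihood ratio and group sparsity. *The Annals of Statistics* **51**, 312–333.

Butucea, C. and Stepanova, N. (2017). Adaptive variable selection in nonparametric sparse additive models. *Electronic Journal of Statistics* **11**, 2321–2357.

Chen, X. and Yang, Y. (2021). Hanson–Wright inequality in Hilbert spaces with application to K-means clustering for non-Euclidean data. *Bernoulli* **27**, 586–614.

Cheng, C., Li, R. and Ke, Y. (2026). Model-free and distributionally robust feature screening with false discovery control for high-dimensional heterogeneous data. arXiv:2609.23635.

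Drton, M., Han, F. and Shi, H. (2020). High-dimensional consistent independence testing with maxima of rank correlations. *The Annals of Statistics* **48**, 3206–3227.

Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society: Series B* **70**, 849–911.

Gao, L., Fan, Y., Lv, J. and Shao, Q.-M. (2021). Asymptotic distributions of high-dimensional distance correlation inference. *The Annals of Statistics* **49**, 1999–2020.

Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, 13–38. Birkhäuser.

Han, Q. and Shen, Y. (2021). Generalized kernel distance covariance in high dimensions: non-null CLTs and power universality. arXiv:2106.07725.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58**, 13–30.

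Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kolar, M., Lafferty, J. and Wasserman, L. (2011). Union support recovery in multi-task learning. *Journal of Machine Learning Research* **12**, 2415–2435.

Li, R., Zhong, W. and Zhu, L. (2012). Feature screening via distance correlation learning. *Journal of the American Statistical Association* **107**, 1129–1139.

Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. In *Proceedings of the 28th Conference on Learning Theory*, 1260–1285.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

Moryoussef, G. and Kipnis, A. (2026). Multiclass classification with rare useful features: fundamental limits and the optimality of diversity pursuit higher criticism thresholding. arXiv:2611.02255.

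Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics **1206**, 167–241. Springer.

Rudelson, M. (1999). Random vectors in the isotropic position. *Journal of Functional Analysis* **164**, 60–72.

Shi, Y., Li, N., Li, Q., Pan, D. and Wang, J. (2026). Two kernel-based feature screening procedures for high-dimensional response data. *Statistica Sinica* **36**, 1155–1174.

Skórski, M. (2027). A sharp Hanson–Wright inequality by diagonal tilting. arXiv:2612.51047.

Stein, C. (1986). *Approximate Computation of Expectations*. Institute of Mathematical Statistics.

Székely, G. J. and Rizzo, M. L. (2014). Partial distance correlation with methods for dissimilarities. *The Annals of Statistics* **42**, 2382–2412.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* **12**, 389–434.

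Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *The Annals of Mathematical Statistics* **36**, 299–303.

Xu, M., Cai, L., Shi, Y., Guo, X. and Hu, Q. (2026). Multicollinearity-agnostic feature screening for non-Euclidean responses: a factor adjusted approach. arXiv:2609.08178.
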